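# Standardizing Seroprevalence with an Almost Perfect Assay

Claude

*Autonomous unpublished manuscript*

## Abstract

Seroprevalence studies based on convenience samples must adjust for both selection and assay error. One estimator fits a logistic regression to the test results, standardizes the fitted values, and applies the Rogan-Gladen correction. If the logistic model holds for true serostatus, it is misspecified for the test results, though only slightly when the error rates are at most a small number $\epsilon$. In this paper, the largest resulting asymptotic bias is studied for hierarchical models with categorical covariates. The worst case is taken over all numbers of levels, coefficients, and sampling distributions, with stratum prevalences at most $\tau\le1/2$ and standardization weights at most $W>1$. This bias is shown to vanish with $\epsilon$ if and only if the model is decomposable. For a decomposable model with $r\ge2$ maximal terms, it is asymptotic to $c_W\{(r-1)\tau(1-\tau)\epsilon\log(1/\epsilon)\}^{1/2}$, with $c_W$ explicit. For every nondecomposable model and every $\epsilon>0$, it is at least the worst-case bias of not standardizing at all.

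## 1 Introduction

Antibody surveys often rely on samples whose demographic composition differs from that of the target population. Standardization corrects for this difference, and the adjustment of Rogan and Gladen (1978) corrects for false positives and false negatives. Rosin et al. (2021) study estimators that combine the two. Because some strata are often unsampled, their parametric estimator $\hat\pi_{SRGM}$ obtains the stratum-specific rates of positive tests from a regression model.

A difficulty is that the regression is fitted to test results, whereas knowledge about risk factors concerns true serostatus. A logistic model for one is generally not a logistic model for the other. Rosin et al. (2021, Section 4.4) simulated this mismatch and found little bias. As a possible explanation, they noted that sensitivity and specificity determine the degree of misspecification. This raises the question of which regression models allow the accuracy of the assay alone to guarantee a small bias, and how small.

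Earlier work on misclassified outcomes has mainly concerned regression coefficients (Copas, 1988; Magder and Hughes, 1997; Neuhaus, 1999). Long and Servedio (2010) showed that any positive rate of label noise can defeat a classifier fitted by a convex loss, using freely chosen features and deterministic true labels. For contingency tables, fits to prescribed margins are known to be stable under boundedness or regularity conditions (Eckstein and Nutz, 2022; Duan et al., 2026). Systems of three or more margins can be ill conditioned (Alpers et al., 2001; De Loera and Onn, 2006), and Bernstein and O'Neill (2017) classified the hierarchical models with unimodular designs. These results do not determine which models keep a standardized mean stable, and the question does not appear to have been posed.

In this paper, the question is answered for hierarchical logistic models, uniformly over the numbers of levels, when stratum prevalences are at most one half and weights are bounded. The dividing line is decomposability, and for decomposable models the worst-case bias is found with its exact leading constant. Section 2 defines the problem and Section 3 states the results. Section 4 describes the populations that produce the largest biases. Section 5 considers the models used in three seroprevalence studies, and Section 6 discusses remedies and limitations. All proofs are given in the Appendices.

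## 2 Parametric standardization under measurement error

### 2.1 Problem setup

Let $Y$ denote true serostatus and $X$ the assay result. Let $Z=(Z_1,\dots,Z_m)$ be covariates, each with finitely many levels, and call each combination of levels $z$ a stratum. Stratum $z$ has sampling probability $s(z)>0$, known target proportion $\gamma(z)>0$, and standardization weight $w(z)=\gamma(z)/s(z)$. Throughout, $\mathbb E$ denotes the average over strata under $s$.

The stratum prevalence $\mu(z)=P(Y=1\mid Z=z)$ is assumed to be the same in the sample and the target population. The estimand is $\pi=\sum_z\gamma(z)\mu(z)$. Sensitivity $\sigma_e$ and specificity $\sigma_p$ are constant across strata. With $a=1-\sigma_p$ and $J=\sigma_e+\sigma_p-1$,

$$\rho(z)=P(X=1\mid Z=z)=a+J\mu(z).$$

A hierarchical model is specified by its maximal terms, or *generators*, $G_1,\dots,G_r$. These are sets with union $\{1,\dots,m\}$, none of which contains another. The model's linear predictors form the space $\mathcal H$ of functions $\sum_j f_j(z_{G_j})$.

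The model is *decomposable* if the generators can be ordered so that, for each $j\ge2$, the set

$$S_j=G_j\cap(G_1\cup\dots\cup G_{j-1})$$

lies in a single earlier generator (Lauritzen, 1996). Such an order is used whenever it exists. Main-effects models are decomposable, as are all models with $r\le2$. The model with all two-way interactions among three or more covariates is not.

### 2.2 Estimator and asymptotic bias

Let $\hat q$ be the fitted probabilities from the maximum likelihood logistic regression of $X$ on $Z$ with predictors in $\mathcal H$. The estimator of Rosin et al. (2021), before truncation into $[0,1]$, is

$$\hat\pi_{SRGM}=\frac{\sum_z\gamma(z)\hat q(z)+\hat\sigma_p-1}{\hat\sigma_e+\hat\sigma_p-1},$$

where $\hat\sigma_e$ and $\hat\sigma_p$ are consistent estimators from validation samples.

As the sample grows, $\hat q$ converges in probability to the function $q$ determined by

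$$\operatorname{logit}q\in\mathcal H,\qquad \mathbb E\{(q-\rho)f\}=0\quad\text{for all }f\in\mathcal H \tag{1}$$

(White, 1982). The asymptotic bias of $\hat\pi_{SRGM}$ is therefore

$$b=J^{-1}\,\mathbb E\{w(q-\rho)\}. \tag{2}$$

### 2.3 Class of populations

Fix a model and constants $\tau\in(0,1/2]$ and $W>1$. For $0<\epsilon\le1/5$, assume that

1. the model holds for true serostatus, i.e., $\operatorname{logit}\mu\in\mathcal H$;
2. $\mu(z)\le\tau$ and $w(z)\le W$ in every stratum;
3. $\sigma_e\ge1-\epsilon$ and $\sigma_p\ge1-\epsilon$.

These assumptions are in force for the rest of the paper. They imply $|\rho-\mu|\le\epsilon$, so the model contains a function within $\epsilon$ of $\rho$ in every stratum.

If the numbers of levels are fixed, then $|b|\le C\epsilon$ for a constant $C$ that depends on those numbers (Appendix A). A guarantee based on the assay alone should not depend on how finely age or location is categorized. Accordingly, let $B(\epsilon)$ be the supremum of $|b|$ over all numbers of levels and all $s,\gamma,\mu,\sigma_e,\sigma_p$ satisfying the assumptions.

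For comparison, the unstandardized Rogan-Gladen estimator $\hat\pi_{RG}$ has asymptotic bias $\sum_z\{s(z)-\gamma(z)\}\mu(z)$. The total variation distance between $s$ and $\gamma$ is at most $1-1/W$, so this bias is at most $\tau(1-1/W)$ in magnitude.

## 3 Worst-case bias

### 3.1 Decomposable models

If $r=1$, the model is saturated and $b=0$. For every decomposable model with $r\ge2$, as $\epsilon\to0$,

$$B(\epsilon)=\{1+o(1)\}\,c_W\sqrt{(r-1)\,\tau(1-\tau)\,\epsilon\log(1/\epsilon)}, \tag{3}$$

where

$$c_W=\begin{cases}\sqrt{W(W-1)}-(W-1), & 1<W\le4/3,\\ W/4, & 4/3\le W\le4,\\ \sqrt W-1, & W\ge4.\end{cases}$$

Thus the model enters the leading term only through its number of generators. Their sizes and overlaps play no role. The order in (3) is also much larger than the misspecification $\epsilon$.

There is a corresponding bound at each fixed $\epsilon$. With $L=\log(1/\epsilon)$, every decomposable model satisfies

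$$|b|\le\frac{\sqrt{W-1}}{2J}\sqrt{\epsilon\{(r-1)L+\log(1+L)+r+3\}}. \tag{4}$$

The square-root order is caused by false positives. If $\sigma_p=1$, then for every model, decomposable or not,

$$|b|\le\sqrt{W-1}\,\epsilon. \tag{5}$$

Results (3)–(5) are proved in Appendix B.

### 3.2 Nondecomposable models

For every nondecomposable model and every $\epsilon\in(0,1/5]$,

$$B(\epsilon)\ge\tau(1-1/W). \tag{6}$$

By Section 2.3, standardization with such a model gives no improvement over $\hat\pi_{RG}$ in the worst case, although the same estimator is consistent with a perfect assay.

No special choice of assay is needed. Let $\xi>0$, and take any assay satisfying assumption 3 with false positive rate $a>0$. Then some population has

$$b\le-\tau(1-1/W)+\xi.$$

This population has at most $C\log(1/a)$ levels per covariate, where $C$ depends only on the model, $\tau$, $W$, and $\xi$. The proof is in Appendix C.

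Together, (4) and (6) give the classification

$$\lim_{\epsilon\to0}B(\epsilon)=0\quad\text{if and only if the model is decomposable.} \tag{7}$$

### 3.3 Independent covariates

The failure of nondecomposable models does not require dependence among the covariates. Define $B_{\rm ind}(\epsilon)$ as $B(\epsilon)$, but with $Z_1,\dots,Z_m$ independent under $s$. For every nondecomposable model,

$$\inf_{0<\epsilon\le1/5}B_{\rm ind}(\epsilon)>0. \tag{8}$$

Hence (7) also holds for $B_{\rm ind}$.

For decomposable models with $r\ge2$, independence improves the rate when prevalence is sufficiently low:

$$B_{\rm ind}(\epsilon)\le\begin{cases}5rW\epsilon, & \text{if the generators are disjoint and }\tau+\epsilon\le1/(7r),\\ 25r^2W\epsilon, & \text{if }\tau\le(24r)^{-r-1}.\end{cases} \tag{9}$$

The order $\epsilon$ in (9) cannot be improved. These results are proved in Appendix D.

## 4 Least favorable populations

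### 4.1 Decomposable models

The populations that attain (3) have, in the limit, only two stratum prevalences, $0$ and $\tau$. One heavily sampled stratum is protected from infection by all $r$ terms of the model. Each of $r$ smaller strata is protected by just one term.

All of these strata test positive at rate $\epsilon$. A model that reproduces this rate in the singly protected strata predicts a rate of order $\epsilon^r$ in the large stratum. The discrepancy on the logit scale is about $(r-1)\log(1/\epsilon)$. Maximum likelihood resolves it by distorting the fit along a long sequence of strata with prevalence $\tau$. The target population then places its weight where the fitted values are too high.

### 4.2 Nondecomposable models

In a nondecomposable model, strata can be linked so that a contrast in the linear predictor at least doubles at each link. After $T$ links, a moderate contrast forces a logit of order $-2^T$ in the last stratum. This is compatible with the true prevalences, since that stratum is then almost free of infection.

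It is not compatible with the test results, because false positives still occur there. Once $2^T$ is large relative to $1/a$, the fit gives up the original contrast. In the populations used for (6), the fitted values are nearly constant and standardization has almost no effect.

## 5 Applications

Rosin et al. (2021) analyzed studies from New York City, Belgium, and North Carolina. Their models, and two extensions of the first, are classified below.

| Model | Generators | Worst case over numbers of levels |
|---|---|---|
| New York City | sex × age; race | (3) with $r=2$ |
| Belgium | sex × age; province | (3) with $r=2$ |
| North Carolina | sex; age; race | (3) with $r=3$ |
| Two interactions | sex × age; age × race | (3) with $r=2$ |
| Three interactions | sex × age; age × race; sex × race | at least $\tau(1-1/W)$ |

All three published models are decomposable. The last two rows show that adding one interaction can remove the uniform guarantee. Adding the three-way interaction as well would saturate the model and eliminate the asymptotic bias, so the worst case is not monotone in model size.

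For a sense of scale, take $r=2$, $W=4$, $\tau=0.1$, and $\epsilon=0.001$. The leading term of (3) is then $0.025$, or 25 times the error rate, although convergence in (3) may be slow. These comparisons concern model formulas, with every covariate allowed many levels. They are not evidence of bias in the three analyses.

## 6 Discussion

The bias of logistic standardization was examined when the model holds for serostatus and is fitted to test results. With bounded weights and stratum prevalences at most one half, assay accuracy controls this bias uniformly exactly when the model is decomposable. This condition can be checked from the model formula before data are collected.

The failure in (6) arises from the fitting criterion. A population least squares fit, taken over the closure of the model, satisfies $\mathbb E(q-\rho)^2\le\mathbb E(\mu-\rho)^2\le\epsilon^2$. Its bias is therefore at most $\sqrt{W-1}\,\epsilon/J$ for every model. Alternatively, the error rates can be placed inside the likelihood (Magder and Hughes, 1997), which removes the misspecification. Both approaches give up convexity.

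Several questions remain open. The limit of $B(\epsilon)$ for nondecomposable models has only been bounded from below. Under independence, the exact rate for decomposable models has not been determined outside the ranges in (9). Stratum prevalences above one half, other link functions, and finite-sample error were not considered.

## Appendix A: Proofs for Section 2

Write $\eta=\operatorname{logit}\mu$, $\eta^*=\operatorname{logit}q$, and $\omega=e^\eta\le1$. For an array $g$ indexed by strata, $g\perp\mathcal H$ means that $\sum_zg(z)f(z)=0$ for all $f\in\mathcal H$. Note that $J\ge3/5$ and $a\le\rho\le3/5$. Auxiliary symbols are local to each appendix.

### A.1 Existence and continuity of the fit

Let $\ell(\rho,t)=\log(1+e^t)-\rho t$. This is strictly convex in $t$ and at least $\min(\rho,1-\rho)|t|$. Allow $s$ to have zeros, and suppose $0<\rho<1$ on its support. Then $\mathbb E\ell(\rho,f)$ has a minimizer $\eta^*\in\mathcal H$, which is unique on the support and characterized by (1). Comparison with $f=0$ gives

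$$|\eta^*(z)|\le\big[s(z)\min\{\rho(z),1-\rho(z)\}\big]^{-1}. \tag{A.1}$$

Suppose $(s_n,\rho_n)\to(s,\rho)$. By (A.1), the corresponding minimizers are bounded on the support of $s$. Since $\ell\ge0$, each limit point there minimizes the limiting objective. Hence the fits converge on the support of $s$.

Lower bounds on $B(\epsilon)$ may therefore use zeros in $s$, $\gamma$, and $\mu$, provided that $a>0$, $\gamma\le Ws$, and $\mu$ is a limit of admissible prevalences. Indeed, mixing $s$ and $\gamma$ with the uniform distribution in the same small proportion makes both positive and preserves $\gamma\le Ws$.

### A.2 Fixed numbers of levels

The following is a standard proximity argument (cf. Hochbaum and Shanthikumar, 1990). By (1), $s(\rho-q)\perp\mathcal H$. This array is a sum of arrays $g\perp\mathcal H$ that have minimal support and agree with it in sign, with no more summands than strata (Rockafellar, 1969).

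Each summand satisfies $\sum g(\eta^*-\eta)=0$, so $g(q-\mu)\ge0$ at some stratum in its support. There $q$ lies between $\mu$ and $\rho$, and thus $|g|\le\epsilon$. Up to scaling there are finitely many arrays of minimal support. It follows that $\mathbb E|q-\rho|\le C\epsilon$, and (2) gives the claim.

## Appendix B: Proofs for Section 3.1

### B.1 A divergence bound

Let $\delta=(q-\rho)(\eta^*-\operatorname{logit}\rho)$ and $D=\mathbb E\delta$. Since the logit has derivative at least 4, $\delta\ge4(q-\rho)^2$. By (1), for every $f\in\mathcal H$,

$$D=\mathbb E\{(\rho-q)(\operatorname{logit}\rho-f)\}. \tag{B.1}$$

Put $u=a+(1-a)\omega$, so that $\rho\le u$. The odds of $\rho$ equal $(a+\sigma_e\omega)/\{1-a+(1-\sigma_e)\omega\}$. Hence

$$|\operatorname{logit}\rho-\log u|\le-2\log(1-\epsilon)\le3\epsilon. \tag{B.2}$$

Also $\mathbb E(q-\rho)=0$ and $\mathbb E(w-1)^2\le W-1$, so

$$J|b|\le\sqrt{W-1}\,\{\mathbb E(q-\rho)^2\}^{1/2}\le\sqrt{(W-1)D}/2. \tag{B.3}$$

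If $a=0$, take $f=\eta=\log u$ in (B.1). Then $\{\mathbb E(q-\rho)^2\}^{1/2}\le3\epsilon/4$, and (5) follows because $J\ge4/5$.

Now let the model be decomposable and write $\eta=\sum_j\eta_j(z_{G_j})$. The terms can be made nonpositive by max-propagation (Dawid, 1992). For $j=r,\dots,2$, subtract from $\eta_j$ its maximum over the coordinates in $G_j\setminus S_j$, and add that maximum to an earlier term whose generator contains $S_j$. Afterwards $\eta_j\le0$ for $j\ge2$. Each $z_{G_1}$ extends to a stratum at which all of these terms vanish, so $\eta\le0$ gives $\eta_1\le0$. Thus

$$\omega=\prod_j\psi_j(z_{G_j}),\qquad\omega\le\psi_j\le1.$$

Choose $f=\sum_j\log\{a+(1-a)\psi_j\}\in\mathcal H$. For $\lambda\in[0,1]$ and numbers $k_j$ that are all in $[0,1]$ or all at least 1,

$$\prod_j(1-\lambda+\lambda k_j)\le1-\lambda+\lambda\prod_jk_j. \tag{B.4}$$

For two factors the difference is $\lambda(1-\lambda)(1-k_1)(1-k_2)$, and the general case follows by induction. Hence $f\le\log u$. Each factor $a+(1-a)\psi_j$ is at least $u$ and at least $\psi_j$, so

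$$0\le\log u-f\le\min\{(r-1)\log(1/u),\ \log(u/\omega)\}.$$

Let $N=\{z:\omega(z)<a/L\}$ and $\nu=s(N)$. On $N$, $u\le\epsilon(1+1/L)<1/e$, and therefore

$$u(\log u-f)\le(r-1)\epsilon(L+1).$$

Outside $N$,

$$u(\log u-f)\le(\omega+a)\log(1+a/\omega)\le\epsilon\{1+\log(1+L)\}.$$

Since $\rho-q\le u$, (B.1) and (B.2) give

$$D\le\epsilon\{(r-1)\nu L+\log(1+L)+r+3\}. \tag{B.5}$$

Together with (B.3), this proves (4).

### B.2 The upper bound in (3)

By the mean value theorem, $(q-\rho)^2\le\{\rho(1-\rho)+|q-\rho|\}\delta$. Thus $|q-\rho|\le\sqrt{\rho(1-\rho)\delta}+\delta$. For any constant $c\in[0,W]$, the Cauchy-Schwarz inequality yields

$$J|b|=|\mathbb E\{(w-c)(q-\rho)\}|\le\big[D\,\mathbb E\{(w-c)^2\rho(1-\rho)\}\big]^{1/2}+WD. \tag{B.6}$$

Let $v=\tau(1-\tau)$, and note that $\rho(1-\rho)\le vI(N^c)+2\epsilon$. Define

$$x=\mathbb E\{wI(N^c)\}/W\le1/W,\qquad y=\mathbb E\{(W-w)I(N^c)\}/W\le1-1/W,$$

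so that $\nu=1-x-y$. Taking $c=Wx/(x+y)$ and using $w^2\le Ww$ gives

$$\mathbb E\{(w-c)^2I(N^c)\}\le W^2xy/(x+y),$$

with $0/0$ read as zero. Put $\Psi(x,y)=xy(1-x-y)/(x+y)$. By (B.5) and (B.6), uniformly over the class,

$$J|b|\le\big\{W^2\Psi(x,y)(r-1)v\epsilon L+O(\epsilon\log L)\big\}^{1/2}+O(\epsilon L).$$

With $h=x+y$,

$$\Psi(x,y)=x(1+x-h-x/h)\le(\sqrt x-x)^2,$$

and equality holds at $y=\sqrt x-x$. The same statement holds with $x$ and $y$ exchanged. The function $\sqrt x-x$ increases up to its maximum $1/4$ at $x=1/4$.

Let $x_W=\min(1/W,1/4,1-1/W)$. It follows that the constrained maximum of $W^2\Psi$ is $W^2(\sqrt{x_W}-x_W)^2=c_W^2$. It is attained when the more tightly constrained variable equals $x_W$ and the other equals $\sqrt{x_W}-x_W$. Since $J\to1$, the upper bound follows.

### B.3 The lower bound in (3)

First, an array $g\perp\mathcal H$ is constructed. Label levels $0,1,2,\dots$. For $A\subseteq V=\{1,\dots,m\}$, let $1_A$ be the stratum with level 1 on $A$ and level 0 elsewhere.

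Put $U_j=G_1\cup\dots\cup G_j$. By the ordering of the generators, the intersection of any generator with $U_j$ lies in $U_{j-1}$ or in $G_j$. Hence $f(1_{U_j})+f(1_{S_j})=f(1_{U_{j-1}})+f(1_{G_j})$ for $f\in\mathcal H$. Summing over $j$ gives

$$f(1_V)-\sum_{j=1}^rf(1_{G_j})+\sum_{j=2}^rf(1_{S_j})=0. \tag{B.7}$$

Let $S=S_r$ occur $\kappa$ times among $S_2,\dots,S_r$. Choose one covariate in $G_r\setminus S$ and one outside $G_r$. No generator contains both. Let $[i,i']$ be the stratum obtained from $1_S$ by giving these two covariates the levels $i$ and $i'$.

Take $i_0=i_{d+1}=0$ and distinct levels $i_1,\dots,i_d\ge2$. Since $f([i,i'])$ is additive in its two arguments,

$$f(1_S)=\sum_{k=0}^df([i_k,i_{k+1}])-\sum_{k=1}^df([i_k,i_k]). \tag{B.8}$$

Substitute (B.8) for every occurrence of $f(1_S)$ in (B.7), and let $g$ be the resulting array of coefficients. Call the strata on the right of (B.8) the path. On the path, $g=\pm\kappa$.

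Every array orthogonal to $\mathcal H$ and supported within the support of $g$ is a multiple of $g$. To see this, subtract a multiple of $g$ so that the entry at $1_V$ is zero. The one-way margins at the levels $i_1,\dots,i_d$ force the path entries to be proportional to those of $g$. By (B.8), the path can then be replaced by $1_S$. This leaves a relation among strata $1_A$, with each $A$ inside a generator. If $A$ were maximal among the sets with nonzero coefficient, applying the relation to $\prod_{l\in A}I(z_l=1)\in\mathcal H$ would give a contradiction.

Second, the population is specified. Take $\sigma_e=1$ and $a=\epsilon$. Let $\mu$ be the limit, as $M\to\infty$, of the prevalences with

$$\eta=\operatorname{logit}\tau-M\sum_jI(z_l=1\text{ for all }l\in G_j).$$

Then $\rho=\epsilon$ at $1_V$ and at each $1_{G_j}$. On the rest of the support of $g$, $\rho=\rho_0=\epsilon+(1-\epsilon)\tau$.

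Let $(x,y)$ attain the maximum in Appendix B.2. Fix a small $\xi>0$ and put $\nu=1-x-y-\xi$. Give $1_V$ sampling probability $\nu$. Spread probability $x$ evenly over the $d$ negative path strata, $y$ over the $d+1$ positive path strata, and $\xi$ over the remaining support of $g$.

Set $w=W$ on the negative path strata and $w=0$ on the positive ones. Because $x\le1/W$ and $y\le1-1/W$, a constant in $[0,W]$ can be used elsewhere to make $\mathbb Ew=1$. Finally, take

$$d=\left\lfloor\frac1\kappa\left\{\frac{(r-1)vL\,xy}{\nu\epsilon(x+y)}\right\}^{1/2}\right\rfloor.$$

Third, the fit is computed. By (1) and the uniqueness of $g$, $q=\rho-tg/s$ on the support. Here $t$ is the root of the strictly decreasing function

$$F(t)=\sum_{z:\,g(z)\ne0}g(z)\operatorname{logit}\{\rho(z)-tg(z)/s(z)\}.$$

Evaluate $F$ at $t_0=(1-\xi)\nu\epsilon$ and let $\epsilon\to0$ with $\xi$ fixed. The strata off the path contribute $(r-1)L+O(1)$. Since $d\to\infty$ and $d\epsilon\to0$, the path contributes

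$$\kappa\operatorname{logit}\rho_0-\{1+o(1)\}\frac{\kappa^2d^2t_0}{v}\left(\frac1x+\frac1y\right)=-\{1-\xi+o(1)\}(r-1)L.$$

Thus $F(t_0)>0$ for small $\epsilon$, and $t>t_0$. Also $t<\nu\epsilon$, because $q(1_V)>0$. By (2),

$$Jb=W\kappa dt+O(\epsilon)\ge\{1-\xi+o(1)\}\,W\left\{\frac{\nu xy}{x+y}(r-1)v\epsilon L\right\}^{1/2}.$$

Applying Appendix A.1 and letting $\xi\to0$ completes the proof of (3).

## Appendix C: Proofs for Section 3.2

It is first shown that every nondecomposable model has the following property, with $K=28\cdot2^m$. For each $T\ge1$, on the levels $1,\dots,7(T+1)$, there are a function $f\in\mathcal H$, an array $g\perp\mathcal H$, and a partition $R_0,\dots,R_T$ of the support of $g$ such that:

- **(P1)** $R_t$ has at most $K$ strata, all with levels at most $7(t+1)$, and $|g|\le2^{1-t}$ on $R_t$. Some stratum of $R_0$ has $|g|\ge1$.
- **(P2)** On $R=R_0\cup\dots\cup R_{T-1}$, $f=0$ where $g>0$ and $f=-1$ where $g<0$.
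- **(P3)** $f\le0$ in every stratum.

Repeated doubling, and the exclusion of cells through two-way margins, are devices also used by De Loera and Onn (2006).

### C.1 Three covariates

Consider the generators $\{1,2\},\{1,3\},\{2,3\}$. Let $u_1=(1,-1,0)^T$, $u_2=(0,1,-1)^T$, and $u_3=(-1,0,1)^T$. Let $e_1,\dots,e_4$ be the unit row vectors of length 4. Define a $7\times3\times4$ array $g_0$ by the seven slices

$$u_1(e_1-e_2),\quad u_1(e_4-e_3),\quad u_2(e_1-e_3),\quad u_2(e_4-e_2),$$
$$u_3(e_4-e_1),\quad u_3(e_2-e_3),\quad 2u_3(e_1-e_2).$$

Each slice has zero row and column sums. The slices add to $(u_1+u_2+u_3)(1,-1,-1,1)=0$. Thus $g_0\perp\mathcal H$. Its support $C_0$ has 28 strata and two further properties.

First, any array orthogonal to $\mathcal H$ and supported in $C_0$ is a multiple of $g_0$. Its slices must be multiples $\lambda_1,\dots,\lambda_7$ of those above. They add to zero only if

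$$(\lambda_1,-\lambda_1,-\lambda_2,\lambda_2)=(\lambda_3,-\lambda_4,-\lambda_3,\lambda_4)=(2\lambda_7-\lambda_5,\lambda_6-2\lambda_7,-\lambda_6,\lambda_5),$$

which forces all $\lambda_i$ to be equal. By linear duality, every function on $C_0$ orthogonal to $g_0$ extends to a member of $\mathcal H$.

Second, call a set of strata *closed* if it contains every stratum whose three coordinate pairs each occur in the set. The support of each slice is a rectangle, so $C_0$ is closed.

Choose an entry stratum at which $g_0=-2$ and an exit stratum at which $g_0=1$. For $t=1,\dots,T$, form a copy $g_t$ with support $C_t$ by relabeling levels. The entry of copy $t$ is made to equal the exit of copy $t-1$, and all other levels receive the smallest unused labels. Then $C_t$ shares only its entry with earlier copies, and the only coordinate pairs it shares with them are those of its entry.

The union of the $C_t$ is closed, by induction on $T$. Suppose all three pairs of $z$ occur in the union.

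- If $z$ has a level that is new in copy $T$, the two pairs containing that level occur in $C_T$. The third pair either has a new level or is a pair of the entry, so it also occurs in $C_T$. Hence $z\in C_T$.
- Otherwise, any pair of $z$ occurring in $C_T$ belongs to the entry, which lies in $C_{T-1}$. The induction hypothesis then applies.

Set $g=\sum_t2^{-t}g_t$, which vanishes at every exit except the last. Let $R_t$ be the part of $C_t$ on which $g\ne0$. Then (P1) holds.

At strata of the union other than exits, put $f=0$ if $g>0$ and $f=-1$ if $g<0$. Define $f$ at successive exits by $\sum g_tf=0$. Its value at exit $t$ is

$$\sum_{z:\,g_t(z)<0}|g_t(z)|f(z),$$

which is negative by induction.

On each $C_t$, the function $f$ is a sum of three functions of pairs. Adding constants with sum zero to these functions makes them agree with the earlier ones at the pairs of the entry. Thus $f=f_{12}+f_{13}+f_{23}$ on the union. Give every unused pair a sufficiently negative value. Since the union is closed, $f\le0$ everywhere. This proves (P2) and (P3).

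### C.2 General nondecomposable models

Join two covariates if they share a generator. A model is decomposable if and only if this graph is chordal and every complete set lies in a generator (Beeri et al., 1983; Lauritzen, 1996).

A nondecomposable model therefore has a chordless cycle of length $n\ge4$, or a minimal complete set of size $n\ge3$ that lies in no generator. Number these covariates $1,\dots,n$. For each remaining covariate, support the array at level 1 and let the function be independent of that covariate. Below, $f$, $g$, and $R$ are those of Appendix C.1, and $M$ is sufficiently large.

For a chordless cycle, place $g$ on the strata with $z_3=\dots=z_n$. Its margins on all edges of the cycle vanish. Use the function

$$f_{12}(z_1,z_2)+f_{23}(z_2,z_3)+f_{13}(z_1,z_n)-M\sum_{l=3}^{n-1}I(z_l\ne z_{l+1}).$$

It equals $f$ when $z_3=\dots=z_n$ and is negative otherwise.

For a minimal complete set, the model restricted to these covariates is generated by all subsets of size $n-1$. The case $n=3$ has been treated. For $n\ge4$, put

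$$\chi=\prod_{l=4}^n\{I(z_l=1)-I(z_l=2)\}.$$

The array $g\chi$ sums to zero over each single coordinate. Use the function

$$f\chi-(1-\chi)/2-M\,I\{(z_1,z_2,z_3)\notin R\}.$$

After $f$ is expanded, each term omits a covariate, so this function belongs to $\mathcal H$. Over $R$ it equals $f$, $-1-f$, or $-1/2$ according as $\chi$ is $1$, $-1$, or $0$. Elsewhere it is negative.

In both cases, assign strata to the sets $R_t$ by their first three coordinates. Then (P1)–(P3) hold.

### C.3 Proof of (6)

Take $f$ and $g$ satisfying (P1)–(P3). Fix $\mu_-\in(0,\tau/4]$ and set

$$\eta=\operatorname{logit}\tau+(\operatorname{logit}\tau-\operatorname{logit}\mu_-)f. \tag{C.1}$$

By (P3), $\mu\le\tau$. On $R$, the function $\rho$ equals $\rho_+=a+J\tau$ where $g>0$ and $\rho_-=a+J\mu_-$ where $g<0$.

Put $\bar\rho=\rho_-+(\rho_+-\rho_-)/W$, and define

$$s=\frac{\lambda g}{\rho-\bar\rho}\ \text{ on }R,\qquad s=\frac{\lambda|g|}{a}\ \text{ on }R_T,\qquad s=0\ \text{ elsewhere},$$

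where $\lambda>0$ is the normalizing constant. By (P1), $\lambda\le1$ and $s(R_T)\le K2^{1-T}/a$.

On the support, let $\rho'=\rho-\lambda g/s$. Then $\rho'=\bar\rho$ on $R$, and $\rho'=\rho\pm a\in[0,1]$ on $R_T$. Since $g\perp\mathcal H$, replacing $\rho$ by $\rho'$ leaves the objective of Appendix A.1 unchanged. Thus $q$ minimizes $\mathbb E\,\mathrm{KL}(\rho'\Vert q)$ over the model, where KL is the Bernoulli Kullback-Leibler divergence.

The constant $\bar\rho$ belongs to the model and lies in $[\tau/(2W),3/5]$. By Pinsker's inequality,

$$2\,\mathbb E(q-\rho')^2\le\mathbb E\,\mathrm{KL}(\rho'\Vert\bar\rho)\le s(R_T)\log(2W/\tau).$$

Therefore $\mathbb E|q-\bar\rho|\to0$ as $s(R_T)\to0$. Moreover, $\mathbb E\rho=\mathbb E\rho'\to\bar\rho$. The set $R_+=\{z\in R:g(z)>0\}$ consequently has sampling probability tending to $1/W$.

Choose $\gamma\le Ws$ with $\gamma(R_+)=\min\{1,Ws(R_+)\}$, which tends to 1. Then

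$$b\to\frac{\bar\rho-\rho_+}{J}=-(1-1/W)(\tau-\mu_-).$$

All errors in this limit are controlled by $s(R_T)$, uniformly over the assay. A given tolerance is therefore reached with $\mu_-$ small and $T=O\{\log(1/a)\}$. Appendix A.1 completes the proof.

## Appendix D: Proofs for Section 3.3

### D.1 Proof of (8)

Use (C.1) with $\mu_-=\tau/4$ and $a>0$. Let the covariates be independent, with $P(Z_l\ge i)=1/i$ at each available level $i$. Strata in $R_t$ then have probability at least

$$p_t=\{98(t+1)^2\}^{-m}.$$

Put $h_t=K2^{1-t}/p_t$, which is summable in $t$.

Let $\theta=\operatorname{logit}(a+5J\tau/8)$, so that $|\theta|\le8/\tau$. The quantity $\min(\rho,1-\rho)$ is at least $\tau/8$ on $R$ and at least $a$ on $R_T$. By (A.1), for $1\le t_0<T$,

$$\sum_{t=t_0}^T\sum_{z\in R_t}|g(z)|\,|\eta^*(z)-\theta|\le\frac{16}{\tau}\sum_{t\ge t_0}h_t+\frac{h_T}{a}.$$

Choose $t_0$, depending only on the model and $\tau$, so that the first term is below $\tau/8$. Then choose $T$ so that the second term is also below $\tau/8$.

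Suppose $|q-\rho|<J\tau/4$ throughout $R_0\cup\dots\cup R_{t_0-1}$. On these strata, $q>a+3J\tau/4$ where $g>0$, and $q<a+J\tau/2$ where $g<0$. Hence $g(\eta^*-\theta)\ge|g|\tau/4$. By (P1), these strata contribute at least $\tau/4$ to $\sum g(\eta^*-\theta)$. The whole sum is then positive, which contradicts $g\perp\mathcal H$.

Some stratum $z_0$ with $s(z_0)\ge p_{t_0}$ thus has $|q-\rho|\ge J\tau/4$. Take

$$\gamma=(1-\lambda)s+\lambda I(z=z_0),\qquad\lambda=\min\{1/2,(W-1)p_{t_0}\}.$$

Then $w\le W$ and $|b|\ge\lambda\tau/4$. This bound does not depend on $a$.

### D.2 Proof of (9)

Write $\|\varphi\|=\mathbb E|\varphi|$ and $\varphi_A=\mathbb E(\varphi\mid Z_A)$, and define

$$\Phi(\varphi)=\varphi_{G_1}\prod_{j\ge2}\varphi_{G_j}/\varphi_{S_j}.$$

Say that $\varphi$ factorizes if it is a product of nonnegative functions of the $z_{G_j}$. Because $s$ is a product distribution, the measure $s\varphi$ then factorizes too. Under that measure, $Z_{G_j\setminus S_j}$ is conditionally independent of the covariates in earlier generators given $Z_{S_j}$ (Lauritzen, 1996).

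Consequently, for factorizing $\varphi$ and $\varphi'$,

$$\varphi=\Phi(\varphi)\ \text{ where }\varphi>0,\qquad\|\varphi-\varphi'\|\le2r\max_j\|(\varphi-\varphi')_{G_j}\|. \tag{D.1}$$

For the inequality, build the two measures one conditional distribution at a time. Step $j$ increases their distance by at most $\|(\varphi-\varphi')_{G_j}\|+\|(\varphi-\varphi')_{S_j}\|$. Note also that (1) gives $q_{G_j}=\rho_{G_j}$.

First, a set of strata $\Gamma$ is found whose indicator factorizes and for which $q'=qI(\Gamma)$ satisfies

$$\Phi(q')\le1/(6r)\quad\text{on }\Gamma. \tag{D.2}$$

Let $\Lambda=\|q-q'\|$ be the fitted mass that is removed.

In the first case of (9), take all strata, so that $\Lambda=0$. Put $u=a+J\omega$. Apply (B.4) with $\lambda=J\mathbb E\omega/\mathbb Eu$ and $k_j=\max\psi_j/\mathbb E\psi_j$. Since the generators are disjoint, this gives $\Phi(u)\le a+J\max\omega$. As $(1-\tau)u\le\rho\le u$,

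$$\Phi(q)=\Phi(\rho)\le\frac{\tau+\epsilon}{(1-\tau)^r}\le\frac1{6r}.$$

In the second case, begin by deleting all strata with $\mu_{G_j}<\epsilon$ for some $j$. This removes fitted mass at most $2r\epsilon$. Then, while the current $q'$ satisfies $0<q'_{S_j}<q_{S_j}/(2r+1)$ at some value of some $z_{S_j}$, delete the slice of strata with that value.

Each such step removes at most $1/(2r)$ times the mass previously removed from that slice. Each slice is used at most once, and each stratum lies in $r-1$ slices. Hence $\Lambda\le2r\epsilon+\Lambda/2$, so $\Lambda\le4r\epsilon$.

On the remaining set $\Gamma$, $q'_{G_j}\le2\omega_{G_j}$. Since $\rho\ge\omega/4$, also $q'_{S_j}\ge\omega_{S_j}/(12r)$. Thus $\Phi(q')\le(24r)^r\omega\le2\tau(24r)^r$, and (D.2) holds.

Second, the odds $\omega'=q'/(1-q')$ are shown to be at most $1/(4r)$. This is trivial if $\Gamma$ is empty. Otherwise, for $t\in(0,1]$, let $q^t$ be the logistic fit to $tq$ using only the strata in $\Gamma$, extended by zero. Its odds factorize, and $q^t_{G_j}=tq'_{G_j}$.

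Let $x(t)$ be the maximum of these odds, so that they lie between $q^t$ and $\{1+x(t)\}q^t$. By (D.1) and (D.2),

$$x(t)\le\{1+x(t)\}^r/(6r).$$

This excludes $x(t)=1/(4r)$, because $e^{1/4}<3/2$. The function $x(t)$ is continuous by Appendix A.1. It tends to zero with $t$, since $\mathbb Eq^t=t\,\mathbb Eq'$. Hence $x(1)<1/(4r)$, and $q^1=q'$ gives the claim.

Third, the fit is compared with $\mu$. In both cases of (9), $\omega\le1/(4r)$ as well. Write

$$q'-\mu=\zeta(\omega'-\omega),\qquad\zeta=\{(1+\omega)(1+\omega')\}^{-1}\in\big[\{1+1/(4r)\}^{-2},1\big].$$

The midpoint $c$ of this interval satisfies $c\ge8/9$ and $|\zeta-c|\le c/(4r)$. Since $\|(q'-\mu)_{G_j}\|\le\Lambda+\epsilon$,

$$\|(\omega'-\omega)_{G_j}\|\le\tfrac98(\Lambda+\epsilon)+\|\omega'-\omega\|/(4r).$$

By (D.1), $\|\omega'-\omega\|\le\tfrac92r(\Lambda+\epsilon)$. Therefore

$$\|q-\rho\|\le\Lambda+\|\omega'-\omega\|+\epsilon\le5r(\Lambda+\epsilon).$$

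Because $\mathbb E(q-\rho)=0$, $|b|\le W\|q-\rho\|/(2J)\le W\|q-\rho\|$. This proves (9).

### D.3 Sharpness of the order in (9)

Choose two covariates that share no generator, as in Appendix B.3. Let them be binary, independent, and uniform, and give every other covariate one level. Let $\mu=\tau$ in one stratum and $\mu=0$ in the other three, which is a limit of admissible prevalences. Take $\sigma_e=1$ and $a=\epsilon$.

Let $\chi=1$ on the diagonal of the $2\times2$ table that contains the first stratum, and $\chi=-1$ elsewhere. By (1), $q=\rho-t\chi$, where

$$\operatorname{logit}\{\epsilon+(1-\epsilon)\tau-t\}+\operatorname{logit}(\epsilon-t)-2\operatorname{logit}(\epsilon+t)=0.$$

The left side decreases in $t$. At $t=\epsilon/2$ it tends to infinity as $\epsilon\to0$, so $t>\epsilon/2$ for small $\epsilon$. With $w=1-\min(W-1,1)\chi$, Appendix A.1 gives $B_{\rm ind}(\epsilon)\ge\min(W-1,1)\,\epsilon/2$ for all sufficiently small $\epsilon$.
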